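# A converse average dwell-time theorem for generic dissipative impulsive systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** An exponential ISS-Lyapunov function with rate coefficients $c>0>d$ guarantees input-to-state stability (ISS) of an impulsive system when the average dwell time exceeds $-d/c$. We prove a generic converse. We consider smooth finite-dimensional systems whose unforced flow is globally asymptotically stable with a Hurwitz linearization, and whose unforced jump map is a local diffeomorphism vanishing only at the origin. For dissipative systems of this kind and each $\tau>0$, the following holds on a $C^\infty$-open and dense set of jump maps. If the unforced system is globally asymptotically stable for every periodic impulse sequence with mean dwell time above $\tau$, then it has an exponential ISS-Lyapunov function with $-d/c<\tau$. Without dissipativity the same holds on any prescribed ball. The main tool is a $C^\infty$ closing lemma that controls the mean dwell time. Examples show that the global result fails without genericity, and fails on an open set without dissipativity.

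## 1. Introduction

Many processes evolve continuously and are interrupted at prescribed instants by abrupt changes of the state. When the continuous dynamics is stable and the jumps are not, the basic question is how often the jumps may occur before input-to-state stability [18] is lost.

The standard answer combines a Lyapunov function with the average dwell-time (ADT) condition of [13]. Suppose that a function $V$ of the state decays at rate $c$ along the flow and grows at most by the factor $e^{-d}$ at a jump. Then the system is ISS if the average dwell time exceeds $-d/c$, see [12]. Dashkovskiy and Mironchenko [9] extended this to a generalized average dwell-time (gADT) condition, which cannot be improved if only $c$ and $d$ are known. They also pointed out that it was not known whether an exponential ISS-Lyapunov function always exists. Thus the question remained whether, for a *given* system, the method can reach the true critical dwell time.

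Several converse theorems are now available. For a minimum dwell time, or for one fixed ADT class, stability is characterized by functions that depend on additional variables such as a clock, or by inequalities that contain the flow map [4], [5], [19]. For one fixed impulse sequence there are time-varying ISS-Lyapunov functions [1]. These results do not produce a function of the state alone, as required in [9], [12].

The closest result is due to Della Rossa and Tanwani [10], who obtain the classical inequalities for switched systems. Their hypothesis is an estimate $|x(t)|\le\eta_1(e^{-ct-dN}\eta_2(|x(0)|))$ for all signals, where $N$ is the number of switches. It therefore already contains the rate coefficients. For linear systems, stability can also be characterized through periodic signals by formulas of Berger–Wang type [2], [6].

Our aim is to derive an exponential ISS-Lyapunov function for a nonlinear system from stability alone. We assume that the system is smooth and finite-dimensional, that its unforced flow is globally asymptotically stable (GAS) with a Hurwitz linearization, and that its unforced jump map is a local diffeomorphism vanishing only at the origin. The global results also require dissipativity, which restricts the system for large states only.

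Three critical dwell times are attached to such a system:

- $\tau_{\rm per}$, above which the unforced system is GAS for each periodic impulse sequence;
- $\tau_{\rm ADT}$, above which the system is uniformly ISS over each ADT class;
- $\tau_{\rm Lyap}$, the infimum of $-d/c$ over exponential ISS-Lyapunov functions with $c>0>d$.

The known results give $\tau_{\rm per}\le\tau_{\rm ADT}\le\tau_{\rm Lyap}$. We prove that, for fixed continuous dynamics and a generic dissipative jump map,
$$\tau_{\rm per}=\tau_{\rm ADT}=\tau_{\rm Lyap}.$$
For one prescribed dwell time, the corresponding equivalence holds on an open and dense set. No uniformity over impulse sequences, and no robustness, is assumed.

We also show that the unrestricted existence question has a negative answer. There is an open set of nondissipative planar systems that are uniformly ISS over all gADT classes with a certain dwell time, but have no exponential ISS-Lyapunov function with $c>0$.

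The proof has two parts. If no Lyapunov function exists, then either the linearization is at fault, or there is a stationary family of nonzero trajectories with a large mean dwell time. We turn such a family into a periodic solution by a $C^\infty$-small change of the jump map, using the impulse times as controls.

This second step is an analogue of Mañé's $C^1$ ergodic closing lemma [16]. Closing trajectories by controllability is classical under inner pair conditions [8], which we do not assume. Periodic orbits of typical systems with state-triggered impulses, where the timing is not free, are studied in [17]. That singular trajectories generically have corank one is an idea from [7]; see [3] for related discrete-time results. We also use sub-actions from ergodic optimization [15] and quasi-multiplicativity of matrix products [11].

Section 2 fixes the notation. Section 3 contains the closing lemma, and Section 4 the construction of Lyapunov functions. The converse theorems and the examples are in Section 5. Section 6 lists open questions.

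## 2. Preliminaries

Let $T=\{t_1,t_2,\dots\}$, where $t_0<t_1<t_2<\dots$ and $t_k\to\infty$. We consider
$$\begin{cases}\dot x(t)=f(x(t),u(t)),& t\in[t_0,\infty)\setminus T,\\ x(t)=g(x^-(t),u^-(t)),& t\in T.\end{cases}\tag{2.1}$$
Here $f,g:\mathbb R^n\times\mathbb R^l\to\mathbb R^n$ are $C^\infty$ and vanish at $(0,0)$. Inputs are bounded, piecewise continuous and right-continuous. The classes $\mathcal K_\infty$, $\mathcal L$ and $\mathcal{KL}$ are the usual ones.

We write $f_0=f(\cdot,0)$ and $G=g(\cdot,0)$, and put $A=Df_0(0)$ and $J=DG(0)$. The flow of $f_0$ is $\varphi_t$.

**Standing assumption.** The origin is GAS for $f_0$, the matrix $A$ is Hurwitz, and $G$ belongs to
$$\mathcal G:=\{G\in C^\infty(\mathbb R^n,\mathbb R^n):\ G^{-1}(0)=\{0\},\ \det DG(x)\ne0\ \ \forall x\}.$$

The map $f$ is fixed throughout. We give $\mathcal G$ the Whitney $C^\infty$ topology. It is open among the smooth maps fixing the origin, and hence is a Baire space [14, Ch. 2]. For perturbations supported in a fixed compact set, convergence means uniform convergence of each derivative.

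**Definition 1.** System (2.1) is *uniformly ISS* over a class $\mathcal S$ of impulse sequences if there are $\beta\in\mathcal{KL}$ and $\gamma\in\mathcal K_\infty$ such that all solutions with $T\in\mathcal S$ satisfy
$$|x(t)|\le\beta(|x(t_0)|,t-t_0)+\gamma(\|u\|_\infty),\qquad t\ge t_0.$$

**Definition 2.** Let $V:\mathbb R^n\to\mathbb R_+$ be continuous, with $\psi_1(|x|)\le V(x)\le\psi_2(|x|)$ for some $\psi_1,\psi_2\in\mathcal K_\infty$. We call $V$ an *exponential ISS-Lyapunov function on* $K\subset\mathbb R^n$ with rate coefficients $c,d$ if there is $\chi\in\mathcal K_\infty$ such that, for $x\in K$,
$$V(x)\ge\chi(|u|)\quad\Rightarrow\quad \dot V_u(x)\le-cV(x),\qquad V(g(x,u))\le e^{-d}V(x).$$
Here $\dot V_u$ is the upper right Dini derivative along the continuous dynamics. If $K=\mathbb R^n$, we omit "on $K$".

Let $N(t,s)$ be the number of impulse times in $(s,t]$. For $\tau>0$ and a function $h:\mathbb R_+\to(0,\infty)$ majorized by an $\mathcal L$-function, the gADT class $\mathcal S_\tau[h]$ is defined by
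$$\tau N(t,s)-(t-s)\le\ln h(t-s),\qquad t\ge s\ge t_0.$$
A sequence is *periodic* if its dwell times $\theta_k=t_k-t_{k-1}$ have some period $m$. Its *mean dwell time* is then $(\theta_1+\dots+\theta_m)/m$.

For $\tau>0$ we compare four properties.

- $(\mathrm{Lyap}_\tau)$: there is an exponential ISS-Lyapunov function with $c>0>d$ and $-d/c<\tau$.
- $(\mathrm{gADT}_\tau)$: the system is uniformly ISS over each class $\mathcal S_\tau[h]$.
- $(\mathrm{ADT}_\tau)$: for all $\tau'>\tau$ and $N_0\ge1$, the system is uniformly ISS over the class given by $N(t,s)\le N_0+(t-s)/\tau'$.
- $(\mathrm{Per}_\tau)$: the system with $u\equiv0$ is GAS for each periodic sequence with mean dwell time greater than $\tau$.

By [9, Theorem 5], an exponential ISS-Lyapunov function with $d\neq0$ gives uniform ISS over the sequences satisfying $-dN(t,s)-c(t-s)\le\ln h(t-s)$, for every $h$ as above. Applied with $h^c$ in place of $h$, this gives the first implication in
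$$(\mathrm{Lyap}_\tau)\Rightarrow(\mathrm{gADT}_\tau)\Rightarrow(\mathrm{ADT}_\tau)\Rightarrow(\mathrm{Per}_\tau).\tag{2.2}$$
For the second, take $h(r)=\exp(\tau N_0-(1-\tau/\tau')r)$. For the third, take $N_0=m$ and let $\tau'$ be the mean dwell time.

The numbers $\tau_{\rm Lyap}$, $\tau_{\rm ADT}$ and $\tau_{\rm per}$ are the infima of those $\tau>0$ for which the respective property holds.

**Definition 3.** System (2.1) is *dissipative* if there are a radially unbounded $W\in C^1(\mathbb R^n,\mathbb R_+)$, a function $\chi_0\in\mathcal K_\infty$ and $c_W>0$ such that
$$W(x)\ge\max\{1,\chi_0(|u|)\}\quad\Rightarrow\quad\nabla W(x)\cdot f(x,u)\le-c_WW(x),\qquad W(g(x,u))<W(x).\tag{2.3}$$

For instance, (2.3) holds if $g$ is bounded and the continuous dynamics has a $C^1$ ISS-Lyapunov function with exponential decay. It imposes nothing on the set $\{W<1\}$, which may be arbitrarily large.

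## 3. A closing lemma for impulsive systems

In Sections 3 and 4 the input is zero. Fix a closed ball $K$ centered at the origin, an open ball $O\supset K$, and a compactly supported smooth function $\kappa$ equal to $1$ on $O$. Put $L:=3n$.

**Definition 4.** A *chain* of length $m$ for $G$ consists of nonzero points $x_0,\dots,x_m$ and real dwell times $\theta=(\theta_1,\dots,\theta_m)$ such that
$$x_k=\varphi_{\theta_k}(G(x_{k-1})),\qquad k=1,\dots,m.$$
It is *admissible* if all $\theta_k\ge0$, *simple* if its points are distinct, and *closed* if $x_m=x_0$. It is a chain *in* a set if all its points lie in that set.

Negative dwell times are allowed whenever the flow is defined. They will be removed in Section 5.

Write $x_m=E(x_0,\theta)$. The map $E$ is smooth and $D_xE$ is invertible. The *corank* of the chain is $n-\operatorname{rank}D_\theta E$. The chain is *regular* if its corank is zero, and *singular* otherwise. If an $r\times n$ matrix $P_m$ is pulled back along the chain by
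$$P_{k-1}=P_k\,D\varphi_{\theta_k}(G(x_{k-1}))\,DG(x_{k-1}),\tag{3.1}$$
then
$$P_m\,\frac{\partial E}{\partial\theta_k}=P_kf_0(x_k).\tag{3.2}$$

### 3.1. Nondegenerate jump maps

**Definition 5.** A map $G\in\mathcal G$ is *nondegenerate* if the following hold.

- (N1) Every simple chain of length $L$ in $O$ has corank at most one.
- (N2) Every simple chain of length $L$ in $O$ with at most $n-1$ irrational dwell times is regular.
- (N3) There is a countable set $Z$ with the following property. Let $x_0,\dots,x_{L+1}$ be a singular chain in $O$ that stays singular when any closed subchain is repeated any number of times. If $x_0,\dots,x_L$ are not all distinct, then $x_L\in Z$.
- (N4) Either $A$ is a multiple of the identity, or $A$ and $J$ generate the algebra $\mathbb R^{n\times n}$.

**Lemma 1.** *Nondegenerate maps are dense in $\mathcal G$.*

*Proof.* Let $G\in\mathcal G$ and put $G_a=G+\kappa a$, where $a$ ranges over the polynomial maps of degree at most $2L+1$ with $a(0)=0$. The values and first derivatives of $a$ can be prescribed freely at any $L$ distinct nonzero points. We show that $G_a$ is nondegenerate for almost every small $a$.

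Since $f_0(x)\ne0$ for $x\neq0$, the set
$$\mathcal M_r=\{(x,P):\ x\in O\setminus\{0\},\ P\in\mathbb R^{r\times n},\ \operatorname{rank}P=r,\ Pf_0(x)=0\}$$
is a manifold of dimension $n+r(n-1)$, or is empty. We say that $(x,P)\in\mathcal M_r$ is *linked* to $(x',P')\in\mathcal M_r$ with time $\theta$ if
$$G_a(x)=\varphi_{-\theta}(x'),\qquad P'D\varphi_\theta(\varphi_{-\theta}(x'))\,DG_a(x)=P.\tag{3.3}$$
These are $n+rn$ scalar equations.

Consider a system of at most $L$ links whose initial points $x$ are distinct. It is affine in $a$, and its linear part is onto because each $P'$ has rank $r$. By the parametric transversality theorem [14, Ch. 3], for almost every $a$ its solutions form a manifold whose dimension is the number of unknowns minus the number of equations. There are no solutions if this number is negative. We apply this to countably many systems. Appending one link, with its endpoint and its time, changes the count by $1-r$.

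*(N1).* By (3.2), a simple chain of corank at least two yields points $(x_k,P_k)\in\mathcal M_2$, $1\le k\le L$, joined by $L-1$ links. The count is $3n-2-(L-1)=-1$.

*(N2).* A singular simple chain yields such points in $\mathcal M_1$, with count $2n-1$. Freezing at least $L-n=2n$ of the times $\theta_2,\dots,\theta_L$ at given rational values makes the count negative. There are countably many ways to do this.

*(N3).* Take a chain as in (N3). Let $i$ be the largest index such that $x_i=x_j$ for some $i<j\le L$. Then $x_{i+1},\dots,x_L$ are distinct. Put $m=j-i$, and let $Q$ be the derivative $D_xE$ of the closed subchain from $x_i$ to $x_j$.

Consider the chains from $x_i$ to $x_{L+1}$ that run through this subchain $1,2,\dots$ times. The annihilators of the images of their matrices $D_\theta E$ form a decreasing sequence of nonzero subspaces. Hence they contain a common row vector $p_{L+1}\ne0$. Pull it back to $p_L,\dots,p_j$ by (3.1).

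All vectors $p_jQ^k$, $k\geq0$, annihilate the image of $D_\theta E$ for the closed subchain. Let the rows of $P_j\in\mathbb R^{r\times n}$ be a basis of their span. Then $P_jQ=CP_j$ for some $C\in GL_r$. Pulling back $P_j$ gives a solution of the system of $m$ links
$$(x_j,CP_j)\to(x_{i+1},P_{i+1})\to\dots\to(x_j,P_j)\tag{3.4}$$
in $\mathcal M_r$, where $C$ is an additional unknown. The count is $r^2+m(1-r)$.

The group $GL_r$ acts freely on the solutions, by $P_k\mapsto BP_k$ and $C\mapsto BCB^{-1}$. Thus the count is at least $r^2$. This forces $r=1$, and we may take $P_j=p_j$.

If $j=L$, the solution manifold of (3.4) is one-dimensional and is tangent to the orbits of scaling. So $x_L$ is locally constant on it.

If $j<L$, add the unknown $s=\theta_{j+1}-\theta_{i+1}$. Since $x_i=x_j$, it determines
$$(x_{j+1},p_{j+1})=\big(\varphi_s(x_{i+1}),\ C^{-1}P_{i+1}D\varphi_s(x_{i+1})^{-1}\big).$$
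Append the links from this point to $(x_{L+1},p_{L+1})$. The initial points of all links are the distinct points $x_{i+1},\dots,x_L$, so the solution manifold is two-dimensional. Its tangent space is spanned by two motions: scaling all row vectors, and sliding $(x_{L+1},p_{L+1})$ along the flow while changing $\theta_{L+1}$. Neither moves $x_L$, so again $x_L$ is locally constant.

The finitely many manifolds involved have countably many components. This proves (N3).

*(N4).* Suppose that $A$ is not a multiple of the identity. Then each off-diagonal entry of $S^{-1}AS$ is a nonzero rational function of $S$, so in some basis all these entries are nonzero. A matrix that is diagonal in this basis, with distinct eigenvalues, generates $\mathbb R^{n\times n}$ together with $A$. Hence certain $n^2$ monomials in $A$ and $J$ are linearly independent for one $J$, and therefore for almost every $J$. ∎

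### 3.2. Steering near a singular chain

Along a chain of corank one, the dwell times can still move the endpoint to one side of a hypersurface.

**Lemma 2.** *Let $H(\xi,\theta)\in\mathbb R^n$ be smooth near $(\xi^0,\theta^0)\in\mathbb R^n\times\mathbb R^L$, and put $z=H(\xi^0,\theta^0)$. Let a row vector $p$ and a vector $v$ satisfy $\operatorname{im}D_\theta H(\xi^0,\theta^0)=\ker p$ and $pv=1$. Assume that $D_\theta H(\xi^0,\theta)$ is onto for each $\theta$ near $\theta^0$ with at most $n-1$ irrational coordinates.*

*Then for every neighborhood $\Theta$ of $\theta^0$ there are $\sigma\in\{-1,1\}$ and $\varepsilon_0>0$ such that:*

*(a) for all $(\xi,\theta)$ in some neighborhood of $(\xi^0,\theta^0)$ and all $\varepsilon\in[0,\varepsilon_0]$, we have $H(\xi,\theta)+\sigma\varepsilon v\in H(\xi,\Theta)$;*

*(b) for each $\varepsilon\in(0,\varepsilon_0]$, we have $z+\sigma\varepsilon v\in H(\xi,\Theta)$ for all $\xi$ sufficiently close to $\xi^0$.*

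*Proof.* Let $\pi=I-vp$ be the projection onto $\ker p$. Split the coordinates as $\theta=(\theta',b)$, with $\theta'\in\mathbb R^{n-1}$, so that $\pi D_{\theta'}H(\xi^0,\theta^0)$ is an isomorphism onto $\ker p$. Then $(\xi,a,b)$, where $a=\pi H(\xi,\theta)$, are local coordinates, and
$$H=a+\psi(\xi,a,b)\,v$$
with a smooth scalar function $\psi$. We work on a product neighborhood on which $\theta\in\Theta$ and $b$ ranges over a ball centered at $b^0$.

The matrix $D_\theta H$ is onto exactly when $D_b\psi\neq0$. By assumption, this holds at $(\xi^0,\pi z,b)$ for rational $b$. Hence $\psi(\xi^0,\pi z,\cdot)$ is not constant, and we can choose $b^*$, $\sigma$ and $\varepsilon_0>0$ with
$$\psi(\xi^0,\pi z,b^*)=pz+2\sigma\varepsilon_0 .$$

For $(\xi,a,b)$ near $(\xi^0,\pi z,b^0)$ we have $\sigma(\psi(\xi,a,b^*)-\psi(\xi,a,b))>\varepsilon_0$. The intermediate value theorem on the segment from $b$ to $b^*$ gives (a).

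For fixed $\varepsilon\in(0,\varepsilon_0]$ and $\xi$ near $\xi^0$, the number $pz+\sigma\varepsilon$ lies between $\psi(\xi,\pi z,b^0)$ and $\psi(\xi,\pi z,b^*)$. This gives (b). ∎

### 3.3. Closing with control of the mean dwell time

A *chain measure* on $K$ is a shift-invariant Borel probability measure $\mu$ on the space of bi-infinite admissible chains $(x_k,\theta_k)_{k\in\mathbb Z}$ in $K$. Its mean dwell time is $\bar\theta=\int\theta_1\,d\mu$. The points of these chains are nonzero, but they may accumulate at the origin.

**Theorem 1.** *Let $G$ be nondegenerate, let $\mu$ be an ergodic chain measure on $K$ with $\bar\theta<\infty$, and let $\eta>0$. Then there are maps $G'\in\mathcal G$, equal to $G$ outside $O$ and arbitrarily $C^\infty$-close to $G$, that have a closed chain in $O$ with all dwell times greater than $-\eta$ and mean dwell time greater than $\bar\theta-2\eta$.*

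*Proof.* Let $\Lambda$ be the support of the law of $x_0$, with the origin removed. By the ergodic and recurrence theorems, almost every chain $\omega=(x_k,\theta_k)$ has the following properties:

- it lies in $\Lambda$, and its forward averages of $\theta_k$ converge to $\bar\theta$;
- it visits every open set meeting $\Lambda$ at arbitrarily large indices;
- its forward shifts accumulate at $\omega$.

**Step 1. Two cases that need no perturbation.** If the law of $x_0$ has an atom, almost every chain visits it infinitely often. A long segment between two visits is the required closed chain, with $G'=G$. So assume that there are no atoms. Fix $\omega$ with the properties above and with no point in the countable set $Z$.

Call a pair $(x,y)\in\Lambda\times\Lambda$ a *bridge* if every point near $x$ can be joined to every point near $y$ by a chain in $O$ of one fixed length, with dwell times greater than $-\eta$. If a bridge exists, take a long segment of $\omega$ that starts near $y$ and ends near $x$, and close it by the bridge. The theorem follows with $G'=G$.

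From now on we assume that there is no bridge. By the implicit function theorem, the endpoints of a regular admissible chain in $\Lambda$ form a bridge. Therefore
$$\text{every admissible chain in }\Lambda\text{ is singular.}\tag{3.5}$$

**Step 2. The chains arriving at one point.** Put $z=x_0$ and $y=x_L$, and let $w^+$ be the segment of $\omega$ between them. By (3.5) and (N3), $w^+$ is simple, since $y\notin Z$. Likewise, every admissible chain of length $L$ in $\Lambda$ that ends at $z$ is simple, since it can be continued by $x_1$ and $z\notin Z$.

Let $\mathcal W$ be the set of admissible chains of length $L$ in $\Lambda$ whose endpoint is at distance at most $|z|/2$ from $z$. We identify a chain with its initial point and its dwell times.

The set $\mathcal W$ is compact. Indeed, since $G(0)=0$ and the flow is stable, an admissible chain of length at most $L$ that starts close enough to the origin stays in $\{|x|<|z|/2\}$. So the points of the chains in $\mathcal W$ are bounded away from zero. The origin attracts the compact set $G(K)$ uniformly, so their dwell times are bounded. Limits of such chains again belong to $\mathcal W$.

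Let $\mathcal W_z\subset\mathcal W$ be the compact set of chains that end at $z$. They are simple, so there is $\delta>0$ such that the first $L$ points of each of them are at distance at least $2\delta$ from $z$.

For each $w\in\mathcal W_z$ choose a neighborhood of its initial point and a neighborhood $\Theta_w$ of its dwell times, the latter of diameter less than $\eta$. Take them so small that all chains with these data lie in $O$ and have their first $L$ points at distance greater than $\delta$ from $z$. The dwell times of these chains exceed $-\eta$.

**Step 3. All arriving chains can be steered to the same side.** Let $H^+(y',\theta)$ be the point near $z$ that is taken to $y'$ by the dwell times $\theta$. It is defined and smooth near the endpoint and the dwell times of $w^+$, and
$$D_\theta H^+=-(D_xE)^{-1}D_\theta E .$$

For $w\in\mathcal W_z$, the concatenation of $w$ and $w^+$ is singular by (3.5). This means that
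$$\operatorname{im}D_\theta E(w)+\operatorname{im}D_\theta H^+\neq\mathbb R^n,$$
where the second derivative is evaluated at $w^+$. By (N1), both summands have dimension at least $n-1$. Hence both equal one hyperplane $\ker p$, which does not depend on $w$. Choose $v$ with $pv=1$.

Chains close to a simple chain are simple. So, by (N2), Lemma 2 applies to $H^+$, and to $E$ near each $w\in\mathcal W_z$.

Apply it first to $H^+$, with neighborhoods so small that the chains involved lie in $O$ and have dwell times greater than $-\eta$. After replacing $(p,v)$ by $(-p,-v)$ if necessary, the resulting sign is $\sigma=-1$. By part (b), for each small $\varepsilon>0$ the point $z-\varepsilon v$ can be joined to every point near $y$.

Now apply Lemma 2 to $E$ near $w$, with $\Theta=\Theta_w$. If the sign were $-1$, then for small $\varepsilon>0$ every point near the initial point of $w$ could be joined to $z-\varepsilon v$. This would give a bridge. So the sign is $+1$ for every $w\in\mathcal W_z$.

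Cover $\mathcal W_z$ by finitely many of the neighborhoods from Lemma 2(a), taken inside those of Step 2. Since $\mathcal W$ is compact, they contain all chains of $\mathcal W$ that end close enough to $z$. We obtain $\varepsilon_1>0$ and an open ball $B\subset O\setminus\{0\}$ around $z$, of radius less than $\delta$, with the following property.

> $(*)$ Let a chain of $\mathcal W$ end at $z'\in B$, and let $0\le\varepsilon\le\varepsilon_1$. Then there is a chain of length $L$ in $O$ with the same initial point that ends at $z'+\varepsilon v$ and whose dwell times differ from the original ones by less than $\eta$. The first $L$ points of both chains lie outside $B$.

**Step 4. The perturbation.** Choose a smooth function $\rho$ supported in $B$, with $0\le\rho\le1$ and $\rho(z)=1$. For small $s\in(0,\varepsilon_1]$ put
$$\Phi_s(x)=x+s\rho(x)v,\qquad G_s=G\circ\Phi_s^{-1}.$$
Then $G_s\in\mathcal G$, $G_s=G$ outside $B$, and $G_s\to G$ in $C^\infty$ as $s\to0$.

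Let $w_0\in\mathcal W_z$ be the segment $x_{-L},\dots,x_0$ of $\omega$. Fix any small $s>0$. By recurrence, there are arbitrarily large $k$ for which the segment $x_{k-L},\dots,x_k$ is as close to $w_0$ as we wish. In particular, we may assume that $x_k\in B$ and that the dwell times of this segment lie in $\Theta_{w_0}$. By Lemma 2(b), we may also assume that $x_{k-L}$ is joined to $z+sv=\Phi_s(z)$ by dwell times in $\Theta_{w_0}$.

We modify the segment $x_0,\dots,x_k$ of $\omega$ as follows.

1. Replace $x_0$ by $\Phi_s(z)$.
2. For each $0<j<k$ with $x_j\in B$, replace the block from $x_{j-L}$ to $x_j$ by the chain from $(*)$ with $\varepsilon=s\rho(x_j)$. This chain ends at $\Phi_s(x_j)$.
3. Replace the last block by the chain from $x_{k-L}$ to $\Phi_s(z)$.

By $(*)$, consecutive visits of $\omega$ to $B$ are more than $L$ steps apart, so the blocks do not overlap. Apart from the endpoint, the only points of the new sequence in $B$ are the points $\Phi_s(x_j)$ with $0\le j<k$ and $x_j\in B$. At these points $G_s(\Phi_s(x_j))=G(x_j)$. Thus the new sequence is a closed chain for $G_s$ in $O$.

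Each dwell time has changed by less than $\eta$. For large $k$, the mean dwell time therefore exceeds $\bar\theta-2\eta$. ∎

**Remark 1.** The ball $B$ is fixed first, the size $s$ of the perturbation second, and the return index $k$ last. This order is possible because every intermediate visit to $B$ is compensated by the impulse times. It is the reason why no smoothness is lost.

## 4. Construction of exponential Lyapunov functions

### 4.1. The linearized system

Call a norm $\|\cdot\|$ on $\mathbb R^n$ *$\tau$-adapted* if, for some $c_0>0$,
$$\|e^{tA}\|\le e^{-c_0t}\quad(t\ge0),\qquad\|J\|<e^{c_0\tau}.\tag{4.1}$$

**Lemma 3.** *Assume (N4). Let $\tau,\varepsilon>0$ and $J'=(1+\varepsilon)J$. Suppose that every product $e^{\theta_mA}J'\cdots e^{\theta_1A}J'$ with positive $\theta_k$ of mean greater than $\tau$ has spectral radius at most one. Then there is a $\tau$-adapted norm.*

*Proof.* If $A=-c_0I$, the spectral radius of $J$ is less than $e^{c_0\tau}$, and the claim follows. So assume that $A$ and $J$ generate $\mathbb R^{n\times n}$.

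Consider finite words $w$ in the letters $J'$ and $e^{tA}$, $t\ge0$, including the empty word. Let $\Pi_w$ be the product of the letters. Let $\ell(w)$ be the total time in $w$ minus $\tau$ times the number of letters $J'$. The spectral radius is continuous and invariant under cyclic permutations, and $A$ is Hurwitz. Hence $\Pi_w$ has spectral radius at most one whenever $\ell(w)>0$.

Choose finitely many words $b$ whose products span $\mathbb R^{n\times n}$, and put $C_1=\max_b|\ell(b)|$. By compactness there is $C_2$ such that all matrices $X,Y$ satisfy
$$|X|\le C_2\max_b|\operatorname{tr}(X\Pi_b)|,\qquad |X|\,|Y|\le C_2\max_b|X\Pi_bY|.$$
The first inequality gives
$$\ell(w)>C_1\quad\Rightarrow\quad|\Pi_w|\le nC_2.\tag{4.2}$$
Put $\zeta(w)=(\ell(w)-C_1,\ \ln(|\Pi_w|/C_2))\in\mathbb R^2$. By the second inequality, for any $w,w'$ there is $b$ with $\zeta(wbw')\ge\zeta(w)+\zeta(w')$ in both coordinates.

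The convex cone generated by the points $\zeta(w)$ does not meet the open positive quadrant. Otherwise some combination with positive integer coefficients would lie there, and its large multiples would give words violating (4.2).

By separation, there are $a_1,a_2\ge0$, not both zero, with $a_1\zeta_1(w)+a_2\zeta_2(w)\le0$ for all $w$. Since $\ell$ is unbounded above, $a_2>0$. With $c_0=a_1/a_2\geq 0$, the formula
$$\|x\|:=\sup_w e^{c_0\ell(w)}|\Pi_wx|$$
therefore defines a norm. It satisfies $\|e^{tA}\|\le e^{-c_0t}$ and $\|J\|\le e^{c_0\tau}/(1+\varepsilon)$.

If $c_0>0$, we are done. If $c_0=0$, add $\delta\int_0^\infty|e^{tA}x|\,dt$ to the norm. For small $\delta>0$ we still have $\|J\|<1$. The new norm has Dini derivative at most $-\delta|x|$ along $\dot x=Ax$, so it is $\tau$-adapted. ∎

### 4.2. Extension to a ball

We look for a locally Lipschitz $V:\mathbb R^n\to\mathbb R_+$ and $c>0$ such that
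$$\begin{aligned}&V(0)=0,\quad V(x)\ge|x|,\quad V(\varphi_t(x))\le e^{-ct}V(x)&&(x\in\mathbb R^n,\ t\ge0),\\&V(G(x))\le e^{c\tau}V(x)&&(x\in K).\end{aligned}\tag{4.3}$$

**Proposition 4.1.** *Let $G\in\mathcal G$ and $\tau>0$, and suppose that there is a $\tau$-adapted norm. Then either (4.3) has a solution, or there is an ergodic chain measure on $K$ with $\tau\le\bar\theta<\infty$.*

*Proof.* By (4.1), we can choose $0<c<c_1<c_0$ and $b<c\tau$ with $\|J\|<e^b$. Near the origin, $\|G(x)\|\le e^b\|x\|$ and $\|\varphi_t(x)\|\le e^{-c_1t}\|x\|$ for all $t\geq 0$. Since the flow is GAS, the second estimate holds up to a constant factor on every compact set.

For $(x,\theta)\in K\times\mathbb R_+$ put $\Psi(x,\theta)=\varphi_\theta(G(x))$ and
$$R(x,\theta)=\begin{cases}\ln\dfrac{\|\Psi(x,\theta)\|}{\|x\|}+c(\theta-\tau),&x\ne0,\\[2mm] b-c\tau-(c_1-c)\theta,&x=0.\end{cases}$$
The function $R$ is upper semicontinuous and is negative at $x=0$. For some $C>0$,
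$$R(x,\theta)\le C-(c_1-c)\theta.\tag{4.4}$$

For $\lambda>0$ and $x\in\mathbb R^n$ define
$$S_\lambda(x)=\sup\Big\{\sum_{k=1}^mR(y_k,\theta_k)-\lambda|x-y_1|-\lambda\sum_{k=1}^{m-1}|\Psi(y_k,\theta_k)-y_{k+1}|\Big\}.$$
The supremum runs over all finite sequences $(y_k,\theta_k)$ in $K\times\mathbb R_+$, and the empty sequence has value $0$.

**Case 1: $S_\lambda(0)<\infty$ for some $\lambda$.** Then $S_\lambda$ is finite, nonnegative and $\lambda$-Lipschitz. Placing $(x,\theta)$ in front of a sequence shows that
$$S_\lambda(x)\ge R(x,\theta)+S_\lambda(\Psi(x,\theta)),\qquad x\in K,\ \theta\ge0.$$
Hence $V_0(x):=\|x\|e^{S_\lambda(x)}$ satisfies $e^{c\theta}V_0(\varphi_\theta(G(x)))\le e^{c\tau}V_0(x)$ on $K$. Put
$$V(x)=\sup_{t\ge0}e^{ct}V_0(\varphi_t(x)).$$
Since $c<c_1$, on each compact set the supremum may be restricted to a bounded interval. So $V$ is locally Lipschitz. Moreover, $V\ge V_0\ge\|\cdot\|$ and $V(\varphi_t(x))\le e^{-ct}V(x)$. On $K$ we have $V(G(x))\le e^{c\tau}V_0(x)\le e^{c\tau}V(x)$. A constant multiple of $V$ solves (4.3).

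**Case 2: $S_\lambda(0)=\infty$ for all $\lambda$.** The distances $|\Psi(y,\theta)-y'|$ are bounded for $y,y'\in K$ and $\theta\geq0$. So for each $\lambda$ there is a nonempty sequence such that, with $y_{m+1}:=y_1$,
$$\frac1m\sum_{k=1}^mR(y_k,\theta_k)\ \ge\ \frac\lambda m\sum_{k=1}^m|\Psi(y_k,\theta_k)-y_{k+1}|\ \ge\ 0.\tag{4.5}$$
Let $\nu_\lambda$ be its empirical measure on $K\times\mathbb R_+$. By (4.4), $\int\theta\,d\nu_\lambda\le C/(c_1-c)$, so these measures are tight. Let $\nu$ be a weak limit along a sequence $\lambda\to\infty$.

Since $R$ is upper semicontinuous and bounded above, $\int R\,d\nu\ge0$. The average distance in (4.5) is at most $C/\lambda$. Testing with Lipschitz functions shows that $x$ and $\Psi(x,\theta)$ have the same law under $\nu$.

Now $R<0$ at $x=0$, and $\Psi(x,\theta)=0$ exactly when $x=0$. Hence the restriction of $\nu$ to $\{x\ne0\}$ is nonzero, and after normalization it retains both properties.

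Use this restriction to define a stationary Markov process indexed by $\mathbb Z$. Given $x_k$, draw $\theta_{k+1}$ from the conditional law of $\theta$, and put $x_{k+1}=\Psi(x_k,\theta_{k+1})$. The law of this process is a chain measure. One of its ergodic components $\mu$ satisfies $\int R(x_0,\theta_1)\,d\mu\ge0$. By (4.4), its mean dwell time $\bar\theta$ is finite.

Along every chain,
$$\frac1m\sum_{k=0}^{m-1}R(x_k,\theta_{k+1})=\frac1m\ln\frac{\|x_m\|}{\|x_0\|}+c\Big(\frac1m\sum_{k=1}^m\theta_k-\tau\Big).$$
By recurrence, almost surely the logarithm stays bounded along a subsequence. The ergodic theorem gives $c(\bar\theta-\tau)=\int R\,d\mu\ge0$. ∎

## 5. Necessity of the dwell-time condition

### 5.1. An alternative on bounded sets

Let $\mathcal V_\tau(K)$ be the set of $G\in\mathcal G$ for which (4.3) has a solution with some $\tau'\in(0,\tau)$ in place of $\tau$. Let $\mathcal I_\tau$ be the interior of the set of $G\in\mathcal G$ for which $(\mathrm{Per}_\tau)$ fails. The next theorem needs no assumption at infinity.

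**Theorem 2.** *For every $\tau>0$ and every closed ball $K$ centered at the origin, the set $\mathcal V_\tau(K)$ is open, and $\mathcal V_\tau(K)\cup\mathcal I_\tau$ is open and dense in $\mathcal G$. Every system (2.1) with $G\in\mathcal V_\tau(K)$ has a locally Lipschitz exponential ISS-Lyapunov function on $K$ with $c>0>d$ and $-d/c<\tau$.*

*Proof.* Let $V$ solve (4.3) with $\tau'<\tau$. If $G'$ is $C^1$-close to $G$ on $K$, then $|G'(x)-G(x)|\le\delta|x|$ there, with $\delta$ small. Since $V$ is locally Lipschitz and $V(x)\ge|x|$, we get $V(G'(x))\le(e^{c\tau'}+C\delta)V(x)$ on $K$. So $\mathcal V_\tau(K)$ is open.

In the same way, for $x\in K$ and $|u|\le\delta|x|$,
$$\dot V_u(x)\le-(c-C\delta)V(x),\qquad V(g(x,u))\le(e^{c\tau'}+C\delta)V(x),\tag{5.1}$$
where $C$ does not depend on $\delta\le1$. For small $\delta$, the rate coefficients in (5.1) have the required signs and ratio. As $V(x)/|x|$ is bounded on $K\setminus\{0\}$, the last assertion follows with a linear gain.

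It remains to prove density. Let $\mathcal U\subset\mathcal G$ be open and nonempty. By Lemma 1, it contains a nondegenerate $G$. We assume that $G\notin\mathcal V_\tau(K)$ and find an element of $\mathcal U\cap\mathcal I_\tau$.

For small $\eta>0$ and $G'$ near $G$ put
$$\widehat{G'}=G'+\kappa\,(\varphi_{-4\eta}\circ G'-G').$$
Fix $\eta\in(0,\tau)$ so small that $\widehat G\in\mathcal U$. Then $\widehat{G'}\in\mathcal U$ whenever $G'-G$ is supported in $\operatorname{supp}\kappa$ and is sufficiently $C^\infty$-small. On $O$ we have
$$\varphi_{\theta+4\eta}\circ\widehat{G'}=\varphi_\theta\circ G'.\tag{5.2}$$
Thus passing from $G'$ to $\widehat{G'}$ lengthens each dwell time by $4\eta$.

*Suppose first that there is no $(\tau-\eta)$-adapted norm.* Take $G'=(1+\varepsilon\kappa)G$ with $\varepsilon>0$ small. By Lemma 3 and (5.2), there is a periodic sequence with mean dwell time greater than $\tau$ for which the period map of $\widehat{G'}$ has a derivative at the origin with spectral radius greater than one. The origin is then unstable. This property is open, so $\widehat{G'}\in\mathcal U\cap\mathcal I_\tau$.

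*Suppose now that there is a $(\tau-\eta)$-adapted norm.* Since $G\notin\mathcal V_\tau(K)$, Proposition 4.1 gives an ergodic chain measure with $\tau-\eta\le\bar\theta<\infty$. By Theorem 1 and (5.2), some map $\widehat{G'}\in\mathcal U$ has a closed chain with positive dwell times of mean greater than $\tau$.

At a repeated point, a closed chain splits into two closed chains, one of which still has mean greater than $\tau$. So we may assume that $x_0,\dots,x_{m-1}$ are distinct. A small perturbation supported near $x_0$ keeps the chain and multiplies the derivative of the jump map at $x_0$ by a prescribed scalar close to $1$. We choose this scalar so that $1$ is not an eigenvalue of $D_xE(x_0,\theta)$.

The nonzero fixed point $x_0$ of $E(\cdot,\theta)$ then persists for all nearby jump maps. It gives a nonzero periodic solution for the impulse sequence with dwell times $\theta$. So the perturbed map lies in $\mathcal U\cap\mathcal I_\tau$. ∎

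### 5.2. The converse theorem for dissipative systems

Write $g(x,u)=G(x)+g_1(x,u)$. We keep $f$ and $g_1$ fixed, and let $\mathcal D$ be the set of $G\in\mathcal G$ for which (2.1) is dissipative. The jump inequality in (2.3) is strict, and over each compact set of states it involves a compact set of pairs $(x,u)$. Hence it persists, with the same $W$ and $\chi_0$, under Whitney-small changes of $G$. In particular, $\mathcal D$ is open.

**Theorem 3.** *For every $\tau>0$ there is an open and dense subset $\mathcal D_\tau$ of $\mathcal D$ on which*
$$(\mathrm{Lyap}_\tau)\iff(\mathrm{gADT}_\tau)\iff(\mathrm{ADT}_\tau)\iff(\mathrm{Per}_\tau).$$
*Moreover, $\mathcal D_\tau$ is the union of an open set on which all four properties hold and an open set on which all four fail.*

*Proof.* Each element of $\mathcal D$ has an open neighborhood $\mathcal N\subset\mathcal D$ on which (2.3) holds with fixed $W,\chi_0,c_W$, and on which, for a fixed $M\ge1$,
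$$W(x)\le1,\ |u|\le1\quad\Rightarrow\quad W(g(x,u))<M.\tag{5.3}$$
Choose a closed ball $K\supset\{W\le M+1\}$ centered at the origin. We claim that $(\mathrm{Lyap}_\tau)$ holds on $\mathcal N\cap\mathcal V_\tau(K)$.

Take $G$ in this set. By (5.1), there are $V$, $\delta>0$ and $c>0>d$ with $-d/c<\tau$ such that
$$\dot V_u(x)\le-cV(x),\qquad V(g(x,u))\le e^{-d}V(x)\qquad(x\in K,\ |u|\le\delta|x|).\tag{5.4}$$
We may assume that $\delta|x|\le1$ on $K$. Since $W$ is radially unbounded, there is $\alpha\in\mathcal K_\infty$ with $\alpha(r)\le\delta r$ and $\chi_0(\alpha(|x|))\le\max\{1,W(x)\}$ for all $x$.

Put $q=\max\{2,c/c_W\}$ and $U=(\max\{W-M,0\})^q$. Then $U$ is $C^1$, and
$$|u|\le\alpha(|x|)\quad\Rightarrow\quad\dot U_u(x)\le-cU(x),\qquad U(g(x,u))\le U(x).\tag{5.5}$$
For $W(x)\ge1$ this follows from (2.3). For $W(x)<1$ it follows from (5.3).

Choose $C>\max_KV$ and define
$$\widetilde V=\max\{\min\{V,C\},\ CU\}.$$
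This function is continuous, positive definite and radially unbounded, so it has bounds $\psi_1,\psi_2\in\mathcal K_\infty$. Let $|u|\le\alpha(|x|)$.

If $x\in K$, then $\widetilde V=\max\{V,CU\}$ near $x$, and $\widetilde V\le\max\{V,CU\}$ everywhere. Both Lyapunov inequalities for $\widetilde V$ follow from (5.4) and (5.5).

If $x\notin K$, then $U>1$ and $\widetilde V=CU$ near $x$. The flow inequality follows from (5.5), and so does
$$\widetilde V(g(x,u))\le\max\{C,CU(x)\}=\widetilde V(x).$$

Thus $\widetilde V$ is an exponential ISS-Lyapunov function with coefficients $c,d$ and gain $\psi_2\circ\alpha^{-1}$. This proves the claim.

By (2.2), all four properties hold on $\mathcal N\cap\mathcal V_\tau(K)$, and all fail on $\mathcal N\cap\mathcal I_\tau$. By Theorem 2, these two sets are open and their union is dense in $\mathcal N$. We let $\mathcal D_\tau$ be the union of these sets over all $\mathcal N$. ∎

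**Corollary 5.1.** *For $G$ in a residual, hence dense, subset of $\mathcal D$,*
$$\tau_{\rm per}=\tau_{\rm ADT}=\tau_{\rm Lyap},$$
*and all three quantities, as functions of the jump map, are continuous at $G$.*

*Proof.* Intersect the sets $\mathcal D_\tau$ over rational $\tau>0$. For $G$ in the intersection and each such $\tau$, the four properties either all hold near $G$ or all fail near $G$. Since $(\mathrm{Lyap}_\tau)$, $(\mathrm{ADT}_\tau)$ and $(\mathrm{Per}_\tau)$ are preserved when $\tau$ increases, both assertions follow. ∎

**Remark 2.** For $G\in\mathcal D_\tau$, periodic sequences also govern sequences outside all gADT classes. If $(\mathrm{Per}_\tau)$ holds, then unforced solutions satisfy $\widetilde V(x(t))\le e^{-c(t-t_0)-dN(t,t_0)}\widetilde V(x(t_0))$. They therefore converge to zero whenever $\limsup_{t\to\infty} N(t,t_0)/t\le1/\tau$. This holds almost surely for Poisson impulses of intensity at most $1/\tau$.

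### 5.3. Genericity and dissipativity cannot be omitted

The systems in this subsection do not depend on the input.

**Example 1.** For $k\ge2$ consider the planar system with
$$f_0(x)=(-x_1,\,-kx_2),\qquad G(x)=\big(\tanh x_1,\ \tanh(x_1+e^kx_2)\big).$$
It satisfies the standing assumption and is dissipative with $W=|x|^2/2$. We show that
$$\tau_{\rm ADT}\le1,\qquad\tau_{\rm Lyap}\ge k-\ln2 .$$

We have $|x_1(t)|\le e^{-(t-t_0)}|x_1(t_0)|$, and $|x_2|\le e^k|x_2^-|+|x_1^-|$ at jumps. On an ADT class with $\tau'>1$, the transition factor of the comparison equation for $|x_2|$ satisfies
$$e^{kN(t,s)-k(t-s)}\le e^{kN_0}e^{-k(1-1/\tau')(t-s)}.$$
The number of jumps per unit time is bounded on this class. Hence the system is uniformly exponentially stable over it.

Now start at $(1,0)$, flow for the time $m(k-\ln2)$, and apply $G$ exactly $m+1$ times. Since $\tanh r\ge\frac12\min\{r,1\}$ for $r\ge0$, the final point has $x_2\ge\frac12$. Every exponential ISS-Lyapunov function therefore satisfies
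$$\psi_1(\tfrac12)\le e^{-cm(k-\ln2)-d(m+1)}\psi_2(1).$$
For $c>0$, letting $m\to\infty$ gives $-d/c\ge k-\ln2$. So for nongeneric dissipative systems the Lyapunov bound can exceed the true one by an arbitrarily large factor.

**Example 2.** Let $n=2$ and $f_0(x)=-x$. For $x\neq0$ put $\varsigma(x)=|x_2/x_1|\in[0,\infty]$. Choose a smooth function $a$ from the unit circle to $[0,1]$ that equals $1$ where $\varsigma=1$ and vanishes outside the sector $\Sigma=\{\frac12<\varsigma<4\}$. Choose a smooth nondecreasing function $b$ that vanishes near $0$ and equals $e^r$ for $r\ge1$. Put
$$G_*(x)=\big(1+a(x/|x|)\,b(|x|)\big)\,(8x_1,\ 4x_2).$$
Then $G_*\in\mathcal G$. For small $\delta>0$, consider all $G\in\mathcal G$ with $|G(x)-G_*(x)|\le\delta|G_*(x)|$ for every $x$. They form a neighborhood of $G_*$. We claim that each of them satisfies $(\mathrm{gADT}_{\ln9})$, but has no exponential ISS-Lyapunov function with $c>0$ or $d\ge0$.

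The flow preserves $\varsigma$, and $G_*$ halves it. For small $\delta$, the map $G$ leaves $\{\varsigma\le\frac12\}$ invariant and satisfies $\varsigma(G(x))\le\frac23\varsigma(x)$ on $\Sigma$. Hence each solution makes at most six jumps from $\Sigma$. These jumps obey a $\mathcal K_\infty$-bound, and every other jump multiplies $|x|$ by at most $9$.

Let $T\in\mathcal S_{\ln9}[h]$. Between jumps from $\Sigma$ we have $|x(t)|\le h(t-s)|x(s)|$. These jumps divide $[t_0,t]$ into at most seven intervals, one of which has length at least $(t-t_0)/7$. Composing the estimates gives a $\mathcal{KL}$-bound that is uniform over the class.

On the other hand, $|G(x)|\ge2|x|$ for all $x$, which excludes $d\ge0$. The map $G$ is homotopic to the identity on $\mathbb R^2\setminus\{0\}$. So $x\mapsto G^m(x)/|G^m(x)|$ has degree one on the unit circle and is onto. Choose $|x|=1$ with $\varsigma(G^m(x))=1$. Since $|G^m(x)|\ge2^m$, we get $|G^{m+1}(x)|\ge e^{2^m}$.

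The flow needs a time of at least $2^m$ to bring this point back to the unit circle. If $c>0$, then
$$\psi_1(1)\le e^{-c2^m-d(m+1)}\psi_2(1)$$
for all $m$, which is impossible.

## 6. Concluding remarks and open questions

Under the standing assumption, the average dwell-time test of [9], [12] is exact for generic dissipative systems. For each prescribed dwell time, an open and dense set of these systems has either an exponential ISS-Lyapunov function that certifies it, or a periodic impulse sequence that refutes it. Without dissipativity, the alternative holds on each prescribed ball but can fail globally on an open set.

Our results do not cover unstable flows that are stabilized by impulses. There, dwell times along bounded trajectories can be arbitrarily long, and the compactness used in Step 2 of Theorem 1 is lost. A similar difficulty arises if dissipativity is weakened to the existence of an exponential ISS-Lyapunov function with $-d/c<\tau$ outside a ball.

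We also leave open jump maps with critical points, systems on Banach spaces, and interconnections whose subsystems have different impulse sequences.
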